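# How Dense Can a 0-1 Graph Be? Two Sharp Thresholds for Low-Order Conditional Independence Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The 0-1 graph joins two variables when their correlation and all their first-order partial correlations are non-zero. In practice, an edge is drawn when all these coefficients reach a threshold $K$ in absolute value. The resulting gene networks are usually sparse, and we ask when the definition itself forces them to be.

We consider all correlation matrices of $p$ variables with correlations at most $r<1$ in absolute value, and find two sharp thresholds. For $K\le r/(1+r)$, every graph occurs. For larger $K$, there are only $O(p^{2-c})$ edges, with $c>0$. The largest number of edges is linear in $p$ if and only if $K>r/\sqrt{1+r^2}$, and then even the degrees are bounded.

At the second threshold there are $O\big(p\exp(2\sqrt{\log(1/r)\log p})\big)$ edges, and this order is attained whenever $r^{-2}$ is a prime power. The results are deterministic and apply to the graph estimated from any data set.

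Heading: Sparsity of thresholded 0-1 graphs

## Introduction

With thousands of genes and few samples, conditioning on all other genes is unreliable. Several groups have therefore built networks by conditioning on one gene at a time (de la Fuente *et al.*, 2004; Magwene & Kim, 2004; Wille *et al.*, 2004). Wille & Bühlmann (2006) developed the theory of these 0-1 graphs. They proved that thresholding recovers the graph consistently if correlations stay away from $\pm1$ and non-zero coefficients stay away from zero. They also pointed out that no sparsity is assumed.

This raises a question. The coefficient of an edge is a minimum over all other variables, so edges at a common vertex compete: each neighbor is a conditioning variable for the others. How many strong edges can coexist? For ordinary correlation networks there is no limit. For 0-1 graphs, we show that the answer changes abruptly at two explicit thresholds.

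Later theory for low-order graphs has concentrated on their relation to the full conditional independence graph (Castelo & Roverato, 2006; Malouche, 2009). Giraud *et al.* (2012) use estimated 0-1 graphs of small maximal degree as candidates for model selection. Hero & Rajaratnam (2012) derive phase transitions for hubs in correlation and full partial correlation screening, which concern chance discoveries under a sampling model. To our knowledge, no bound on the size of a thresholded 0-1 graph over all correlation matrices has been given.

The closest mathematical work is geometric. A first-order partial correlation is the cosine of an angle in a spherical triangle, so our graph is a relative of the $\beta$-skeleton (Kirkpatrick & Radke, 1985). David *et al.* (2019) and Karthik & Manurangsi (2020) study bipartite graphs whose edges are shorter than all other distances. Ideas borrowed from these two papers are credited where they are used.

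We first fix notation and give examples that locate the thresholds. We then bound the number of edges for large $p$ and describe the consequences for estimation.

## Thresholded 0-1 graphs

Let $R=(\rho_{ij})$ be a $p\times p$ correlation matrix, that is, a positive semidefinite matrix with unit diagonal. Singular matrices are allowed, since sample correlation matrices are singular when there are more variables than observations. Throughout, we fix $0<r<1$ and assume

(A) $\quad|\rho_{ij}|\le r$ for all $i\ne j$.

This is the condition on correlations in assumption (A2) of Wille & Bühlmann (2006). The first-order partial correlations are

$$\omega_{ij|k}=\frac{\rho_{ij}-\rho_{ik}\rho_{jk}}{\sqrt{(1-\rho_{ik}^2)(1-\rho_{jk}^2)}}.$$

The 0-1 graph coefficient $\phi_{ij}$ is the number of least absolute value among $\rho_{ij}$ and the $\omega_{ij|k}$, $k\ne i,j$.

**Definition 1** ***(Thresholded 0-1 graph)***
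*For $0<K\le r$, the graph $G_K(R)$ has an edge $ij$ if and only if $|\phi_{ij}|\ge K$.*

**Definition 2** ***(Extremal size and degree)***
*$E(p,r,K)$ is the largest number of edges of $G_K(R)$ over all $p\times p$ correlation matrices satisfying (A). $D(r,K)$ is the supremum of the vertex degrees in these graphs over all $p$.*

Both quantities are non-increasing in $K$. If $k$ is uncorrelated with $i$ and $j$, then $\omega_{ij|k}=\rho_{ij}$. Block diagonal matrices therefore show that $E$ is non-decreasing in $p$ and that

$$\frac{E(p,r,K)}{p}\ge\frac{E(p_0,r,K)}{2p_0}\qquad(p\ge p_0).\tag{1}$$

The two thresholds are

$$K_1=\frac{r}{1+r},\qquad K_2=\frac{r}{\sqrt{1+r^2}}.$$

They increase to $1/2$ and $1/\sqrt2$ as $r\to1$.

The determinant $\Delta$ of the correlation matrix of three variables $i,j,k$ can be written as

$$\Delta=(1-\rho_{ik}^2)(1-\rho_{jk}^2)(1-\omega_{ij|k}^2)=(1-\rho_{ij}^2)(1-\rho_{ik}^2)(1-\omega_{jk|i}^2).\tag{2}$$

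It follows that

$$1-\omega_{ij|k}^2\le\frac{1-\rho_{ij}^2}{1-\min(\rho_{ik}^2,\rho_{jk}^2)}.\tag{3}$$

In particular,

$$|\rho_{ij}|=r\ \text{ and }\ \min(|\rho_{ik}|,|\rho_{jk}|)\le r^2\quad\text{imply}\quad|\omega_{ij|k}|\ge K_2.\tag{4}$$

## Some examples and first properties

*Example 1:* If all correlations equal $r$, all first-order partial correlations equal $K_1$. The graph is complete for $K\le K_1$.

*Example 2:* Index $p=2^N$ variables by the words $x\in\{0,1\}^N$ and let $\rho_{xy}=r^{\operatorname{dist}(x,y)}$, where dist is Hamming distance. This is a Kronecker power of a $2\times2$ correlation matrix. If $\operatorname{dist}(x,y)=1$, every third word has distance at least 2 from $x$ or from $y$. By (4), $G_{K_2}(R)$ contains all $\frac12p\log_2p$ edges of the cube. Hence $D(r,K)=\infty$ for $K\le K_2$.

*Example 3:* Let $R$ be the Gram matrix of $p$ distinct, nearly equal unit vectors in a plane. By (2), all $|\omega_{ij|k}|$ equal 1. Without a uniform bound $r$, the graph can thus be complete for any $K<1$.

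The first example extends to arbitrary graphs. Proofs are collected in the Appendix.

**Proposition 1** *If $K\le K_1$, every graph on $p\ge3$ vertices equals $G_K(R)$ for some positive definite $R$ satisfying (A).*

The behavior in the second example ends exactly at $K_2$.

**Proposition 2** *Let $K_2<K\le r$ and*

$$d^*=\left\lfloor\frac{2K^2}{(1+r^2)K^2-r^2}\right\rfloor.$$

*Then*

$$d^*\le D(r,K)\le d^*+\frac{\log2}{(1-r^2)\log(1/r)}.$$

*If also $K\ge r^2$, then $D(r,K)=d^*$.*

For instance, $r=0.8$ gives $K_2\approx0.625$. The largest possible degree is unbounded at $K=0.62$, equals 15 at $K=0.65$, and equals 5 at $K=0.7$.

## Number of edges for large number of variables

Immediately above the first threshold, the number of edges drops by a power of $p$.

**Proposition 3** *Let $K>K_1$, and let $s\ge2$ be an integer with $1/s<(1+r)(1-K_1^2/K^2)$. Then*

$$E(p,r,K)=O(p^{2-1/s})\quad(p\to\infty).$$

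Near the second threshold, a much stronger bound holds. There, the neighbors of a variable have residuals with almost no positive correlation. As a result, the end point of a typical walk in the graph nearly determines the whole walk, so a graph of large degree needs very many vertices.

**Proposition 4** *There are constants $c,C>0$, depending only on $r$, such that for all $p$, all integers $t\ge1$ and all $K\ge K_2-cr^{2t}$,*

$$E(p,r,K)\le Cp\,\big(r^{-t}p^{1/t}+r^{-2t}\big).$$

The growth exponent of $E(p,r,K)$ therefore tends to 1 as $K$ increases to $K_2$. At $K_2$ itself, $t$ may grow with $p$, and the resulting bound is sharp.

**Proposition 5** *Let $\Lambda(p)=\exp\big(2\sqrt{\log(1/r)\log p}\big)$. There is a constant $C$, depending only on $r$, such that*

$$E(p,r,K_2)\le Cp\,\Lambda(p).$$

*If $r^{-2}$ is a prime power, there is also a constant $c>0$ such that, for all large $p$,*

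$$E(p,r,K_2)\ge cp\,\Lambda(p).$$

For example, with correlations at most $1/\sqrt2$ and threshold $1/\sqrt3$, the largest number of edges has exact order $p\,2^{\sqrt{2\log_2p}}$. This is far more than the cube of Example 2 provides.

Below $K_2$, we have lower bounds for every $r$. Let $K_*=r(1+r)/(1+r+r^2)$, which lies strictly between $K_1$ and $K_2$.

**Proposition 6** *(i) If $K<K_2$, there is $c>0$ with $E(p,r,K)\ge p\exp((\log p)^c)$ for all large $p$.*

*(ii) If $K<K_*$, there is $c>0$ with $E(p,r,K)\ge p^{1+c}$ for all large $p$.*

Propositions 1, 2, 3 and 5, together with Example 2 and (1), give the following.

**Corollary 1** *$E(p,r,K)$ has order $p^2$ if and only if $K\le K_1$. It is $O(p)$ if and only if $K>K_2$, which is also the exact condition for bounded degrees. At $K=K_2$, it is superlinear and equal to $p^{1+o(1)}$.*

| threshold | largest number of edges |
|---|---|
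| $K\le K_1$ | $p(p-1)/2$ |
| $K_1<K<K_*$ | between $p^{1+c}$ and $p^{2-c}$ |
| $K_*\le K<K_2$ | between $p\exp((\log p)^c)$ and $p^{2-c}$ |
| $K=K_2$ | $O(p\Lambda(p))$, the exact order if $r^{-2}$ is a prime power |
| $K_2<K\le r$ | of order $p$ |

Table 1: Growth of $E(p,r,K)$ for large $p$. The constant $c>0$ depends on $r$ and $K$.

## Estimation from data

The algorithm of Wille & Bühlmann (2006) computes a likelihood ratio P-value for each correlation and first-order partial correlation. It then takes the maximum for each pair and applies the Benjamini-Hochberg correction.

For a sample coefficient $\hat f$ based on $n$ observations, the test refers $-n\log(1-\hat f^2)$ to the $\chi_1^2$ distribution. The maximal P-value of a pair is therefore a decreasing function of $|\hat\phi_{ij}|$. Since the correction applies one common cut-off to these P-values, we obtain:

**Corollary 2** *Suppose that the sample correlation matrix $\hat R$ satisfies (A) and that the algorithm selects at least one edge. Let $\hat K$ be the smallest selected $|\hat\phi_{ij}|$. Then the estimated graph is $G_{\hat K}(\hat R)$. It has at most $E(p,r,\hat K)$ edges and degrees at most $D(r,\hat K)$, whatever the distribution of the data.*

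When $\hat K>K_2$, the absence of degrees beyond this bound thus says nothing about the underlying network.

There is also a consequence for the consistency theory. If all non-zero population correlations and first-order partial correlations are at least $K$ in absolute value, the true 0-1 graph equals $G_K(R)$. For $K>K_1$, this assumption and (A) already force that graph to be sparse. For faithful Gaussian distributions, the same holds for the full conditional independence graph, which is a subgraph of the 0-1 graph (Wille & Bühlmann, 2006).

## Conclusions

Thresholding 0-1 graph coefficients imposes no structure up to $r/(1+r)$. It excludes dense graphs above this value, and it excludes arbitrarily large hubs above $r/\sqrt{1+r^2}$. These are worst-case statements over all sample sizes, and particular data may give much sparser graphs.

Two questions remain open. We have not determined the growth exponent between the thresholds, nor whether it exceeds 1 for $K_*\le K<K_2$. At $K_2$, when $r^{-2}$ is not a prime power, we have only shown that the order lies between $p\log p$ and $p\Lambda(p)$.

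## Appendix

Write $\rho_{ij}=\langle x_i,x_j\rangle$ with unit vectors $x_i$. Changing the sign of a vector does not change the graph. Put

$$T=\frac{K}{\sqrt{1-K^2}},\qquad\tau(b)=\frac{b^2-T^2}{b^2+T^2},$$

so that $K=K_2$ corresponds to $T=r$. For an edge $ij$, define

$$e_{ij}=\operatorname{sign}(\rho_{ij})\,\frac{x_j-\rho_{ij}x_i}{\sqrt{1-\rho_{ij}^2}},$$

a unit vector orthogonal to $x_i$. For $0<b\le r$, we say that the edge has *level* $b$ if $rb\le|\rho_{ij}|\le b$.

**Lemma 1** *If $ij$ and $ik$ are distinct edges of level $b$, then $\langle e_{ij},e_{ik}\rangle\le\tau(b)$. If $b<T$, each vertex has at most $2T^2/(T^2-b^2)$ edges of level $b$.*

**Proof of Lemma 1:**
After changing signs and possibly exchanging $j$ and $k$, we have $0<u\le v$ for $u=\rho_{ij}$ and $v=\rho_{ik}$. Let $z=\langle e_{ij},e_{ik}\rangle=\omega_{jk|i}$ and $S=\sqrt{(1-u^2)(1-v^2)}$. Then $\rho_{jk}=uv+zS$.

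The numerator $\nu=u-v\rho_{jk}$ of $\omega_{ij|k}$ is at least $rb-br=0$ by (A). It is non-zero because $ij$ is an edge. Using $u\le v$ and $1-v^2\le S$, we get

$$0<\nu=u(1-v^2)-vzS\le vS(1-z),$$

and in particular $z<1$. By (2), $\Delta=S^2(1-z^2)$ and $\omega_{ij|k}^2=\nu^2/(\nu^2+\Delta)$. Hence $|\omega_{ij|k}|\ge K$ gives

$$T^2S^2(1-z^2)\le\nu^2\le b^2S^2(1-z)^2.$$

Thus $T^2(1+z)\le b^2(1-z)$, which is the first claim.

The second claim follows by the argument of Rankin (1955). For $m$ edges of level $b$ at $i$, we have $0\le\|\sum_je_{ij}\|^2\le m+m(m-1)\tau(b)$. If $b<T$, then $\tau(b)<0$ and $m\le1-1/\tau(b)=2T^2/(T^2-b^2)$. □

**Proof of Proposition 1:**
Let $a=K/(1-K)\le r$. Set $\rho_{ij}=a$ on the edges of the given graph and $\rho_{ij}=a-\varepsilon$ on the other pairs. For small $\varepsilon>0$, this matrix is positive definite and satisfies (A).

Consider $F(w,u,v)=(w-uv)/\sqrt{(1-u^2)(1-v^2)}$. Its derivative in $u$ has the sign of $uw-v$. Near $(a,a,a)$, the function is therefore positive and decreasing in $u$ and, by symmetry, in $v$.

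On an edge, $\rho_{ij}>K$ and $\omega_{ij|k}\ge F(a,a,a)=a/(1+a)=K$. On a non-edge, $0<\omega_{ij|k}\le(a-\varepsilon)/(1+a-\varepsilon)<K$. □

**Proof of Proposition 2:**
Here $T>r$. By Lemma 1, a vertex has at most $\lfloor2T^2/(T^2-r^2)\rfloor=d^*$ edges of level $r$. If $K\ge r^2$, there are no other edges.

In general, every other edge has level $r^m$ for some $m\ge2$ with $r^m\ge K>r/\sqrt2$. There are at most $\log2/(2\log(1/r))$ such $m$. Each contributes at most $2/(1-r^2)$ to a degree, which proves the upper bound.

For the lower bound, let $d=d^*$. Since $K\le r$, we have $d\ge\lfloor2/r^2\rfloor\ge\max(2,r^{-2})$. Take a unit vector $x_0$ and unit vectors $e_1,\dots,e_d$ orthogonal to it with pairwise inner products $-1/(d-1)$. Set $x_j=rx_0+\sqrt{1-r^2}\,e_j$. For distinct $j,k\ge1$,

$$\rho_{jk}=\frac{dr^2-1}{d-1}\in[0,r^2],\qquad\omega_{0j|k}^2=\frac{r^2}{1+r^2-2/d}\ge K^2.$$

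So (A) holds and vertex 0 has degree $d$. □

**Proof of Proposition 3:**
We exclude complete bipartite subgraphs by averaging over their two sides, in the spirit of David *et al.* (2019). Define

$$\beta(b)=\frac{2}{(1+b)(1-\tau(b))}=1-b+\frac{b^2}{K^2(1+b)}.$$

This function is convex, so $\beta(b)\le\bar\beta=\max(1,\beta(r))$ on $[0,r]$. The assumptions on $s$ give $\bar\beta<2-1/s$. Choose an integer $s'\ge s$ with $\sigma=2-1/s-1/s'>\bar\beta$.

Let $0<\varepsilon\le(1-r)K$. Cover $[K,r]$ by finitely many intervals $[b-\varepsilon,b]$ with $K\le b\le r$. Classify the edges by the sign of $\rho_{ij}$ and by an interval containing $|\rho_{ij}|$. All edges in a class have level $b$.

Suppose that a class contains a complete bipartite graph with sides of sizes $s$ and $s'$. After changing signs on one side if necessary, its edges have correlations in $[b-\varepsilon,b]$. Two vertices $j,k$ on the same side have a common neighbor, so Lemma 1 gives, uniformly in $b$,

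$$\rho_{jk}\le b^2+(1-b^2)\tau(b)+O(\varepsilon)=1-\frac{2(1-b)}{\beta(b)}+O(\varepsilon).$$

The averages $y$ and $y'$ of the vectors on the two sides then satisfy

$$2(b-\varepsilon)\le2\langle y,y'\rangle\le\|y\|^2+\|y'\|^2\le2-\frac{2\sigma(1-b)}{\beta(b)}+O(\varepsilon).$$

Hence $(1-r)(\sigma/\bar\beta-1)\le O(\varepsilon)$, which is false for a sufficiently small $\varepsilon$ independent of $p$.

A graph on $p$ vertices without this complete bipartite subgraph has $O(p^{2-1/s})$ edges (Kővári *et al.*, 1954). Summing over the classes completes the proof. □

**Proof of Proposition 4:**
Put

$$\gamma=\tfrac12(1-\sqrt r)\sqrt{1-r^2},\qquad a=r^{1+1/t},\qquad\varepsilon=\tfrac14\gamma^2a^{2t}=\tfrac14\gamma^2r^{2t+2}.$$

Consider the threshold $K$ for which $T=(1-\varepsilon)r$. The derivative of $T/\sqrt{1+T^2}$ is at least $1/\sqrt8$ on $[0,1]$, so $K_2-K\ge r\varepsilon/\sqrt8=cr^{2t}$ with $c=\gamma^2r^3/(4\sqrt8)$. By monotonicity, it suffices to treat this $K$. Call an edge *strong* if $|\rho_{ij}|\ge a$, and *weak* otherwise.

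*1) Weak edges.* We have $\gamma\le1-r$ and $2tr^{2t}\le1/(1-r)$. Together with Bernoulli's inequality, this gives

$$\varepsilon\le\frac{1-r}{2t}\le1-r^{1/(2t)}.$$

Hence $T\ge r^{1+1/(2t)}$ and $a^2/T^2\le r^{1/t}\le1-(1-r)/t$. By Lemma 1, each of the levels $a,ra,r^2a,\dots$ contributes at most $2t/(1-r)$ to a degree. Since $K\ge r^2/\sqrt2$, the number of these levels that contain an edge is bounded in terms of $r$. There are thus $O(tp)=O(r^{-2t}p)$ weak edges, with constants depending only on $r$.

*2) A counting bound.* Strong edges have level $r$, and $\tau(r)\le2\varepsilon=\frac12(\gamma a^t)^2$. We claim that for every vertex $i$, unit vector $y$ and $\delta\ge\gamma a^t$,

$$\#\{j:\ ij\text{ is strong and }|\langle e_{ij},y\rangle|\ge\delta\}\le4/\delta^2.\tag{5}$$

Indeed, if $m$ strong edges at $i$ have $\langle e_{ij},y\rangle\ge\delta$, Lemma 1 gives

$$m^2\delta^2\le\Big\|\sum_je_{ij}\Big\|^2\le m+m^2\delta^2/2.$$

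So $m\le2/\delta^2$, and the same holds with $-y$ in place of $y$.

*3) There are many good walks.* Let the number of strong edges be $dp$. We may assume that $d\ge8\gamma^{-2}a^{-2t}/(1-r)$, since otherwise $d=O(r^{-2t})$ and we are done. Repeatedly deleting vertices with fewer than $d$ strong edges leaves a non-empty graph $G'$ of strong edges with minimal degree at least $d$.

Fix a vertex $i_0$ of $G'$. For a walk $i_0,i_1,\dots,i_t$ in $G'$, write $f_l=e_{i_{l-1}i_l}$. Let $\delta_k=\gamma a^{(t+k)/2}$, and call the walk *good* if

$$|\langle f_l,f_m\rangle|<\delta_{m-l}\quad\text{for all }1\le l<m\le t.$$

Build such a walk step by step. By (5), the number of neighbors excluded at any step is at most

$$\sum_{k=1}^{t-1}\frac4{\delta_k^2}=4\gamma^{-2}a^{-2t}\sum_{k=1}^{t-1}a^{t-k}\le\frac d2.$$

There are therefore at least $(d/2)^t$ good walks.

*4) Few good walks share an end point.* For a good walk and fixed $l$, let $g_m=|\langle f_l,x_{i_m}\rangle|$. Each step has the form

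$$x_{i_m}=\rho\,x_{i_{m-1}}\pm\sqrt{1-\rho^2}\,f_m,\qquad a\le|\rho|\le r.$$

Hence $g_l\ge\sqrt{1-r^2}$, and $g_m\ge ag_{m-1}-\delta_{m-l}$ for $m>l$. Moreover,

$$\sum_{k=1}^{t-1}a^{-k}\delta_k=\gamma\sum_{k=1}^{t-1}a^{(t-k)/2}\le\frac{\gamma}{1-\sqrt r}=\tfrac12\sqrt{1-r^2}.$$

Iterating the recursion gives

$$|\langle f_l,x_{i_t}\rangle|\ge a^{t-l}\Big(\sqrt{1-r^2}-\sum_{k=1}^{t-l}a^{-k}\delta_k\Big)\ge\gamma a^{t-l}.$$

Given $i_t$ and $i_{l-1}$, bound (5) with $y=x_{i_t}$ leaves at most $4\gamma^{-2}a^{-2(t-l)}$ choices for $i_l$. Multiplying over $l$ and summing over the end points, we find

$$(d/2)^t\le p\,(4/\gamma^2)^t\,a^{-t(t-1)}.$$

Since $a^{t-1}\ge r^t$, this yields $d\le8\gamma^{-2}r^{-t}p^{1/t}$. □

**Proof of Proposition 5:**
For the upper bound, let $p\ge2$ and apply Proposition 4 with $t=\lceil\sqrt{\log p/\log(1/r)}\,\rceil$. Then $p^{1/t}\le\Lambda(p)^{1/2}$ and $r^{-t}\le r^{-1}\Lambda(p)^{1/2}$.

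For the lower bound, we use quadratic phase vectors, a classical source of line systems with small inner products (see Calderbank *et al.*, 1997). Let $q=r^{-2}$, and let $\chi$ be a non-trivial additive character of the field $\mathbb F_q$.

*1) A standard character sum.* Let $Q\ne0$ be a quadratic form on a finite-dimensional $\mathbb F_q$-space $U$, and put $b(Q)=|\mathbb E_{z\in U}\chi(Q(z))|$. Let $\kappa$ be the rank of the bilinear form $B(y,z)=Q(y+z)-Q(y)-Q(z)$. Then

$$b(Q)^2=\mathbb E_y\big[\chi(Q(y))\,\mathbb E_z\chi(B(y,z))\big]\le q^{-\kappa},$$

because the inner average vanishes unless $B(y,\cdot)=0$.

If $\kappa=0$, then $q$ is even and $Q$ is the square of a non-zero linear form, so $b(Q)=0$. If $\kappa=1$, then $q$ is odd, since for even $q$ the form $B$ is alternating and has even rank. In that case $Q=\lambda\ell^2$ for a linear form $\ell$ and a scalar $\lambda\neq0$. Consequently,

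$$b(Q)\le r,\qquad\text{and}\qquad b(Q)\le r^2\ \text{ unless }Q=\lambda\ell^2.\tag{6}$$

*2) The variables.* Let $W=\mathbb F_q^m$ with $m\ge3$. The vertices are the pairs $(U,Q)$, where $U$ is $W$ or a linear hyperplane of $W$, and $Q$ is a quadratic form on $U$. Their number is

$$q^{m(m+1)/2}+\frac{q^m-1}{q-1}\,q^{m(m-1)/2}\le p_m:=2q^{m(m+1)/2}.$$

To $(U,Q)$ attach the unit vector in $\mathbb C^W$ that equals $|U|^{-1/2}\chi(Q(z))$ on $U$ and zero elsewhere. Let $R$ be the real part of the Gram matrix, which is a correlation matrix.

By (6), distinct vertices with the same $U$ have absolute correlation at most $r$. For $U\ne U'$, it is at most $|U\cap U'|/\sqrt{|U||U'|}$. This equals $r$ if one of the spaces is $W$, and $r^2$ otherwise. So (A) holds.

*3) The edges.* Call $i=(W,Q)$, $j=(H,Q|_H)$ a *candidate pair*, where $H$ is a hyperplane. Then $\rho_{ij}=r$, and there are at least $q^{m-1}p_m/2$ candidate pairs. By (6), a third vertex $k$ falls under one of four cases:

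- If $k=(H',Q')$ with a hyperplane $H'\ne H$, then $|\rho_{jk}|\le r^2$.
- If $k=(H,Q')$, then $|\rho_{ik}|\le r\,b(Q'-Q|_H)\le r^2$.
- If $k=(W,Q')$ and $Q'|_H\ne Q|_H$, then $|\rho_{jk}|\le r\,b((Q'-Q)|_H)\le r^2$.
- If $k=(W,Q')$ and $Q'|_H=Q|_H$, then $|\rho_{ik}|\le r^2$, unless $Q'-Q=\lambda\ell^2$ with $\ker\ell=H$.

Thus (4) applies to all but at most $q-1$ exceptional vertices $k$.

Keep each vertex independently with probability $1/q$. A candidate pair is kept, and all its exceptional vertices are discarded, with probability at least $q^{-2}(1-1/q)^{q-1}\ge q^{-2}/\mathrm e$. It is then an edge at threshold $K_2$ for the remaining matrix. Hence

$$E(p_m,r,K_2)/p_m\ge q^{m-3}/(2\mathrm e).$$

For large $p$, take the largest $m$ with $p_m\le p$. Then $p<p_{m+1}\le q^{(m+2)^2/2}$, so $q^{m+2}\ge q^{\sqrt{2\log_qp}}=\Lambda(p)$. The claim follows from (1). □

**Proof of Proposition 6:**
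Both parts use a set $V\subset\{0,1\}^N$ with all distances larger than an integer $h$, and the correlations $\rho_{xy}=r^{\operatorname{dist}(x,y)/h}$. As in Example 2, these form a correlation matrix, and (A) holds. For $0<\varepsilon<1$, put $w=\lfloor(1+\varepsilon)h\rfloor$ and $a=r^{1+\varepsilon}$. For large $h$ we have $h<w\le2h$, and pairs at distance $w$ have correlation at least $a$.

(i) We use two cosets of a code, following Dumer *et al.* (2003) and Karthik & Manurangsi (2020). Since $K<K_2$, we can fix $\varepsilon$ with $a\ge K$ and $(a^2-r^4)/(1-r^4)\ge K^2$.

Let $N=2^m-1$ be large and $h=\lfloor N^{\varepsilon/4}\rfloor$. There is a binary linear code $\mathcal C$ of length $N$ with minimal distance at least $2h+1$ and at most $(N+1)^h$ cosets, namely a BCH code (MacWilliams & Sloane, 1977, Chapter 9). Some coset $\mathcal C'\ne\mathcal C$ therefore contains at least $J=\binom Nw(N+1)^{-h}$ words of weight $w$. For large $N$,

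$$\log J\ge w\log(N/w)-h\log(N+1)\ge(\varepsilon/2-o(1))\,h\log N\ge h.$$

The set $\mathcal C\cup\mathcal C'$ contains at least $J|\mathcal C|$ pairs at distance $w$. Each of its words has at most one other word within distance $h$, since two such words would lie in the same coset at distance at most $2h$. From each of these disjoint close pairs, delete one word at random, independently. A pair at distance $w$ survives with probability at least $1/4$, so some outcome $V$ retains at least $J|\mathcal C|/4$ of them.

Any third word shares a coset with one end of such a pair, and has correlation at most $r^2$ with that end. By (3), the pair is an edge. Thus $E(p_0,r,K)/p_0\ge\mathrm e^h/8$ for $p_0=2|\mathcal C|\le2^N$. Choosing $N$ between $\frac13\log_2p$ and $\log_2p$ and applying (1) proves (i).

(ii) Since $K<K_*=r(1-r^2)/(1-r^3)$, we can fix $\varepsilon$ with $a(1-r^2)/(1-ar^2)\ge K$, which also gives $a\ge K$. Fix an integer $L$ with $L^\varepsilon>8\mathrm e^2$, and let $N=Lw$.

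Two words at distance $w$ span a subcube of dimension $w$. The number of words within distance $h$ of this subcube is at most $2^w(\mathrm eN/h)^h\le M:=(8\mathrm eL)^h$.

Keep each word independently with probability $\theta=1/(2M)$. Call a pair at distance $w$ *clean* if both words are kept and no other kept word lies within distance $h$ of their subcube. This has probability at least $\theta^2/2$. For large $h$, the expected number of clean pairs divided by the expected number of kept words is at least

$$\frac\theta4\binom Nw\ge\frac{L^{w-h}}{8(8\mathrm e)^h}>\mathrm e^h.$$

Some outcome therefore has more than $\mathrm e^h$ times as many clean pairs as kept words. Let $V$ consist of the ends of its clean pairs. All distances in $V$ exceed $h$.

For a clean pair $x,y$ and a third word $z\in V$, we have $\operatorname{dist}(x,z)+\operatorname{dist}(y,z)\ge w+2h$. With $\rho=\rho_{xy}$, $u=\rho_{xz}$ and $v=\rho_{yz}$, this says $uv\le\rho r^2$. Since $(1-u^2)(1-v^2)\le(1-uv)^2$ and $\rho\ge a$,

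$$\omega_{xy|z}\ge\frac{\rho-uv}{1-uv}\ge\frac{\rho(1-r^2)}{1-\rho r^2}\ge K.$$

So all clean pairs are edges. As $|V|\le2^{2Lh}$, taking $h=\lfloor\log_2p/(2L)\rfloor$ and applying (1) proves (ii). □
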